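Claude

*Autonomous unpublished manuscript*

Research Article

# The Sharp Exponent for Approximating Nonexpansive Mappings by Products of Projections with the Same Fixed Points

We study how many metric projections must be composed to approximate a nonexpansive mapping without disturbing its fixed points. Given a nonexpansive self-mapping $T$ of a bounded closed convex subset of a Hilbert space, we construct $N$ closed convex sets in a larger Hilbert space whose intersection is $F(T)$ and whose product of projections is uniformly within $O(N^{-1/2}\log N)$ of $T$. The exponent $1/2$ is sharp. For one mapping of a ball in $\mathbb R^3$, every product of $N$ proximal mappings that keeps its fixed points has error at least $cN^{-1/2}$, however large the ambient Hilbert space. More generally, error $\varepsilon$ on a set of diameter one and error $\delta\le\varepsilon$ on the fixed points require, in the worst case and up to logarithmic factors, $1/(\varepsilon^2+\delta)$ projections.

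## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $X\subset H$, a mapping $T:X\to H$ is *nonexpansive* when its Lipschitz constant is at most one, and *firmly nonexpansive* when $2T-I$ is nonexpansive. Its set of fixed points is written $F(T)$. The metric projection onto a nonempty closed convex set $D$ is written $P_D$. It is the proximal mapping of the indicator function of $D$, and every proximal mapping is firmly nonexpansive.

In 1999, Atsushiba and Takahashi [1] combined finitely many nonexpansive mappings into a single one, the $W$-mapping. In 2009, Kangtunyakarn and Suantai [2] proposed the *$K$-mapping* generated by $T_1,\dots,T_m$ and $\lambda_1,\dots,\lambda_m$, which is the product

$$K=\big((1-\lambda_m)I+\lambda_mT_m\big)\cdots\big((1-\lambda_1)I+\lambda_1T_1\big).\tag{1.1}$$

In 2010, Singthong and Suantai [3] used $K$-mappings $K_n$ of $C$ in the scheme

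$$y_n=\beta_nx_n+(1-\beta_n)K_nx_n,\qquad x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n\big).\tag{1.2}$$

Here $f:C\to C$ is an $\alpha$-contraction, $A$ is bounded and linear with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma<\bar\gamma/\alpha$. Under control conditions on the parameters, they obtained strong convergence to the point $q$ of $F=\bigcap_iF(T_i)\neq\emptyset$ that satisfies

$$\langle\gamma f(q)-Aq,\,p-q\rangle\le0,\qquad p\in F.\tag{1.3}$$

The basic example of (1.1) is a product of projections $P_{D_N}\cdots P_{D_1}$. It is the $K$-mapping generated by the reflections $2P_{D_k}-I$ with all parameters equal to $1/2$. We ask how far the general case is from this example: how many convex constraints does it take to imitate an arbitrary nonexpansive mapping? The imitation should keep the fixed point set, because the limit (1.3) depends on that set, and an arbitrarily small perturbation can collapse it to a point. Auxiliary variables must be allowed, since already on the real line all products of projections are nondecreasing.

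In 1999, Oikhberg [4] characterized the linear operators of norm less than one that are products of orthogonal projections, and estimated the number of factors. In 2026, Goujon [5] and Murari, Furuya and Schönlieb [6] approximated nonexpansive mappings between Euclidean spaces, on compact sets, by networks that alternate simple nonlinear layers with nonexpansive affine mappings. The depth of such networks is studied in [7]. As far as we know, approximation that preserves the fixed points is not treated in these works.

In this paper, we determine the cost of such approximation up to logarithmic factors. For $0\le\delta\le\varepsilon\le1/2$ with $\varepsilon>0$, let $N(\varepsilon,\delta)$ be the least positive integer $N$ with the following property. Whenever $C$ has diameter at most one and $T:C\to C$ is nonexpansive, some product $Q$ of $N$ metric projections, acting in a Hilbert space that contains $H$, satisfies

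$$\|Qx-Tx\|\le\varepsilon\quad(x\in C),\qquad\|Qp-p\|\le\delta\quad(p\in F(T)).$$

We prove that, for absolute constants $c,c'>0$,

$$\frac{c}{\varepsilon^2+\delta}\le N(\varepsilon,\delta)\le\frac{c'}{\varepsilon^2/\log^2(1/\varepsilon)+\delta}.\tag{1.4}$$

Thus keeping the fixed points raises the cost from order $\varepsilon^{-1}$ to essentially $\varepsilon^{-2}$. The lower bound holds for all proximal mappings. In contrast, $O(\varepsilon^{-1})$ firmly nonexpansive factors suffice even for $\delta=0$. So (1.4) also separates convex minimization from general monotone operators.

We use several earlier ideas. The path $(a+b\cos t,\,b\sin t)$ in Lemma 1.6 is Alexander's continuous contraction [8]; see also [9]. Turning a vector with little loss by many projections is familiar from [4, 10, 11]. The configuration in Theorem 2.2 was suggested by the simplex with flaps of Belk and Connelly, as described in [12]. The obstacle to following Alexander's path by projections is that a monotone operator need not be a subdifferential plus a skew linear operator [13]. We overcome it with small auxiliary coordinates that rotate quickly. These are built at all dyadic scales of the displacement, and are themselves produced by projections.

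A Hilbert space is identified with the first summand of any direct sum that begins with it. For a mapping $u$ and points $x,y$ of its domain, put $\Delta u=u(y)-u(x)$ and $\Delta x=y-x$. The proofs rest on the following lemmas.

**Lemma 1.1** (see [2]). *Let $T_1,\dots,T_m$ be nonexpansive self-mappings of $C$ with a common fixed point, and let $0<\lambda_i<1$. Then the mapping (1.1) satisfies $F(K)=\bigcap_iF(T_i)$.*

**Lemma 1.2** (Kirszbraun–Valentine, see [14]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 1.3** (see [15]).

(i) *If $\varphi$ is convex on $H$ and $\nabla\varphi$ is $L$-Lipschitz, then $\|\Delta\nabla\varphi\|^2\le L\langle\Delta\nabla\varphi,\Delta x\rangle$.*

(ii) *If $P$ is a proximal mapping, then $I-P$ is $1$-Lipschitz and is the gradient of a convex function.*

(iii) *Every monotone operator has a maximal monotone extension. A sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. The resolvent of a maximal monotone operator is everywhere defined, single-valued and firmly nonexpansive.*

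(iv) *If $T:C\to C$ is nonexpansive, then $F(T)$ is closed and convex, and it is nonempty when $C$ is bounded. If $x_j\in C$, $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$, then $x\in F(T)$.*

**Lemma 1.4.** *Let $u,v:X\to H$ satisfy $\langle u(x)-v(x),v(y)-v(x)\rangle\le0$ for all $x,y\in X$. Let $D$ be the closed convex hull of $v(X)$. Then $P_Du(x)=v(x)$ for all $x\in X$.*

*Proof.* The inequality persists when $v(y)$ is replaced by any point of $D$, and it then characterizes the projection. □

If $T$ is nonexpansive, then $a=(I+T)/2$ and $b=(I-T)/2$ are nonexpansive and

$$\langle\Delta a,\Delta b\rangle\ge0.\tag{1.5}$$

For any two mappings $a,b$ into a Hilbert space, put $M(x,y)=\langle b(x),a(y)-a(x)\rangle$. If (1.5) holds, then

$$M(x,y)+M(y,x)\le0,\qquad\text{and }M(x,y)\le0\text{ if }b(x)=0\text{ or }b(y)=0.\tag{1.6}$$

**Lemma 1.5.** *Let $T:X\to H$ be nonexpansive with $F(T)\ne\emptyset$, let $b=(I-T)/2$, and let $\rho>0$. There is $b_\rho:X\to H$ such that*

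$$\langle\Delta b_\rho,\Delta x\rangle\ge\|\Delta b_\rho\|^2,\qquad\|b_\rho(x)\|=\min\{\|b(x)\|,\rho\},$$

*and $b_\rho(x)=b(x)$ whenever $\|b(x)\|\le\rho$.*

*Proof.* By (1.5), the relation $\{(b(x),a(x)):x\in X\}$ has a maximal monotone extension $B$. Its domain contains $0$, and $(I+B)^{-1}=b$ on $X$. Let $B_\rho$ be the normal cone operator of the closed ball of radius $\rho$ about $0$. By Lemma 1.3(iii), $b_\rho=(I+B+B_\rho)^{-1}$ is firmly nonexpansive and takes its values in that ball.

If $\|b(x)\|\le\rho$, then $b(x)$ solves the inclusion defining $b_\rho(x)$. If $\|b_\rho(x)\|<\rho$, then the normal cone there is $\{0\}$, so again $b_\rho(x)=b(x)$. □

For a real Hilbert space $W$, we equip $W^2=W\oplus W$ with the multiplication $i(\xi,\zeta)=(-\zeta,\xi)$ and keep the real inner product. For $G=(\xi,\zeta)$ and $G'=(\xi',\zeta')$, set

$$\omega(G,G')=-\langle iG,G'\rangle=\langle\zeta,\xi'\rangle-\langle\zeta',\xi\rangle.$$

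For $n\ge3$, put $\kappa_n=\cos^n(\pi/n)$. Then $0\le1-\kappa_n\le5/n$.

**Lemma 1.6.** *For each $n\ge3$ there is $\eta=\eta_n\in(0,8/\sqrt n]$ with the following property. Let $E,W$ be Hilbert spaces, let $X$ be a set, and let $a,b:X\to E$ and $G:X\to W^2$ satisfy*

$$M(x,y)\le\omega(G(x),G(y)),\qquad x,y\in X.\tag{1.7}$$

*Then there is a product $Q$ of $n+1$ projections onto closed convex subsets of $E\oplus E\oplus W^2$ such that*

$$Q\big(a(x)+b(x),\,0,\,\sqrt\eta\,G(x)\big)=a(x)-\kappa_nb(x),\qquad x\in X.$$

*All these subsets contain $a(x)$ whenever $b(x)=0$ and $G(x)=0$.*

*Proof.* Put $\vartheta=\pi/n$ and $c_k+is_k=(e^{i\vartheta}\cos\vartheta)^k$ for $0\le k\le n$. Since $c_{k-1}+is_{k-1}=(1-i\tan\vartheta)(c_k+is_k)$, we have

$$\tau_k:=c_{k-1}-c_k=s_k\tan\vartheta\ge0,\qquad(c_{k-1}-c_k)c_k+(s_{k-1}-s_k)s_k=0.\tag{1.8}$$

Moreover $\sum\tau_k=1+\kappa_n\le2$ and $\tau_k\le2\pi/n$. Hence $\tau:=(\sum\tau_k^2)^{1/2}\le2\sqrt{\pi/n}$.

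Choose $z_n\in\mathbb C$ with $|z_n|^2=\tau$, and define backwards

$$z_{k-1}=\big(1+i\tau_k/|z_k|^2\big)z_k.$$

Then $|z_{k-1}|^2=|z_k|^2+\tau_k^2/|z_k|^2$, so $\eta:=|z_0|^2\le2\tau\le8/\sqrt n$. We choose the argument of $z_n$ so that $z_0=\sqrt\eta$.

Let $u_k=(a+c_kb,\,s_kb,\,z_kG)$. By (1.8) and the definition of $z_{k-1}$,

$$\langle u_{k-1}(x)-u_k(x),u_k(y)-u_k(x)\rangle=\tau_k\big[M(x,y)-\omega(G(x),G(y))\big]\le0.$$

By Lemma 1.4, the projection onto the closed convex hull of $u_k(X)$ sends $u_{k-1}(x)$ to $u_k(x)$. After these $n$ projections, we project onto the first summand $E$ and use $c_n=-\kappa_n$. Finally, if $b(x)=0$ and $G(x)=0$, then $u_k(x)=a(x)$ for every $k$. □

If we simply start from $(a+b,0,0)$ in Lemma 1.6, we incur an error of order $\sqrt\eta\,\|G\|$, that is, $n^{-1/4}$ for bounded $G$. The next lemma creates sufficiently regular auxiliary coordinates at a much smaller cost.

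**Lemma 1.7.** *Let $X$ be a subset of the unit ball of $H$, let $0\in F\subset X$, and let $Y$ be a Hilbert space. Suppose that $h:X\to H$ and $\Gamma:X\to Y$ vanish on $F$ and satisfy*

$$\|h(x)\|\le\ell,\qquad\|\Delta\Gamma\|^2\le2\langle\Delta h,\Delta x\rangle,\tag{1.9}$$

*where $0<\ell\le1$. Then, for $n\ge3$, there is a product $Q$ of $n+1$ projections onto closed convex sets containing $F$, in a Hilbert space containing $H\oplus Y$, such that*

$$\|Qx-(x,\Gamma(x))\|\le\ell+\sqrt{3\eta_n\ell}+5/n,\qquad x\in X.$$

*Proof.* In $E=H\oplus Y$, put $u(x)=(x+h(x),0)$, $v(x)=(x,\Gamma(x))$, $a=(u+v)/2$ and $b=(u-v)/2$. By (1.9), $\|\Delta v\|\le\|\Delta u\|$, so (1.5) holds. Comparing $x$ with $0$ in (1.9) gives $\|\Gamma(x)\|^2\le2\langle h(x),x\rangle\le2\ell$. Consequently $\|b\|\le1$ and

$$m:=\langle a,b\rangle=\tfrac14\big(\|u\|^2-\|v\|^2\big)\in[0,3\ell/4].$$

Expansion gives

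$$M(x,y)-M(y,x)=\tfrac12\big(\langle h(x),y\rangle-\langle h(y),x\rangle\big)+m(y)-m(x).\tag{1.10}$$

Take $W=H\oplus\mathbb R$. Set $G=0$ on $F$, and off $F$ let $G=(\xi,\zeta)$, where

$$\xi(x)=\sqrt\ell\,(x,1),\qquad\zeta(x)=\ell^{-1/2}\big(h(x)/4,\,-m(x)/2\big).$$

Then $\|G\|^2\le3\ell$. For $x,y\notin F$, (1.10) and (1.6) give

$$\omega(G(x),G(y))=\tfrac12\big(M(x,y)-M(y,x)\big)\ge M(x,y).$$

If $x$ or $y$ lies in $F$, then (1.7) follows from the second part of (1.6).

Lemma 1.6 now provides $Q$, which sends $(u(x),0,\sqrt{\eta_n}\,G(x))$ to $v(x)+(1-\kappa_n)b(x)$. The starting point is within $\ell+\sqrt{3\eta_n\ell}$ of $x$, and $Q$ is nonexpansive. □

## 2. Main Results

In this section, we prove the two bounds in (1.4) and return to the scheme (1.2).

**Theorem 2.1.** *There is an absolute constant $c_*$ with the following property. Let $X\subset H$ have diameter at most $d$, where $0<d<\infty$, and let $T:X\to H$ be nonexpansive with $F=F(T)\ne\emptyset$. Let $N\ge2$.*

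(i) *There are a Hilbert space $\mathcal H\supset H$ and closed convex sets $D_1,\dots,D_N\subset\mathcal H$, all containing $F$, such that*

$$\sup_{x\in X}\|P_{D_N}\cdots P_{D_1}x-Tx\|\le c_*\,d\,\frac{\log N}{\sqrt N}.\tag{2.1}$$

(ii) *If $\|x-Tx\|\ge\sigma d$ for all $x\in X\setminus F$, where $0<\sigma\le1$, then (i) holds with $\log(2/\sigma)$ in place of $\log N$.*

(iii) *If $X=C$ is closed and convex and $T(C)\subset C$, then in (i) one may also require $D_N=C$ and $\bigcap_kD_k=F$. The product then maps $C$ into itself, and its fixed point set is exactly $F$.*

*Proof.* After translating and scaling, assume that $0\in F$ and $d=1$. Put $a=(I+T)/2$ and $b=(I-T)/2$. Then $x$, $a(x)$ and $b(x)$ lie in the unit ball.

Projecting onto the closed convex hull of $F$ gives error at most $2$. This choice, followed by $P_C$ in (iii), settles the case $N<10$. For $N\ge10$, let

$$n=\lfloor(N-4)/2\rfloor\ge N/4,\qquad\eta=\eta_n.$$

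It suffices to use at most $N$ sets, since copies of $\mathcal H$ may be inserted. Put $J=\lceil\log_2n\rceil$ for (i) and (iii), and $J=\lceil\log_2(2/\sigma)\rceil$ for (ii). Let $\ell=200\eta J$. If $\ell>1$, the preceding choice again suffices when $c_*$ is large. So assume that $\ell\le1$.

First, we construct $G$ satisfying (1.7). For $0\le j\le J$, put

$$\rho_j=2^{-j},\qquad w_j=b_{\rho_j}/\rho_j,\qquad t_j=\|w_j\|=\min\{1,\|b\|/\rho_j\},$$

with $b_{\rho_j}$ from Lemma 1.5. Let $\chi_0=0$, let $\chi_j=t_j$ for $1\le j\le J$, and let $\chi_{J+1}$ be the function equal to $0$ on $F$ and $1$ on $X\setminus F$. Define

$$\mu_j=\chi_{j+1}-\chi_j,\qquad\nu_j=\tfrac12(\chi_{j+1}+\chi_j),\qquad0\le j\le J.$$

These functions take values in $[0,1]$ and vanish on $F$. Wherever $\mu_j\ne0$ we have $\|b\|\le\rho_j$. Therefore $\mu_jw_j=\mu_jb/\rho_j$.

Take $W=(H\oplus\mathbb R)^{J+1}$, and let $G:X\to W^2$ have the components $G_j=(\xi_j,\zeta_j)$, where

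$$\xi_j=\sqrt{\rho_j}\,\nu_j\,(a,1),\qquad\zeta_j=\sqrt{\rho_j}\,\mu_j\,\big(w_j,-\langle a,w_j\rangle\big).\tag{2.2}$$

Then $G=0$ on $F$, $\|G_j\|^2\le4\rho_j$, and

$$\langle\zeta_j(x),\xi_j(y)\rangle=\mu_j(x)\nu_j(y)M(x,y).$$

With $\theta(x,y)=\sum_{j=0}^J\nu_j(x)\mu_j(y)\ge0$, it follows that

$$\omega(G(x),G(y))=\theta(y,x)M(x,y)-\theta(x,y)M(y,x).\tag{2.3}$$

Summing the identities

$$\nu_j(x)\mu_j(y)+\nu_j(y)\mu_j(x)=\chi_{j+1}(x)\chi_{j+1}(y)-\chi_j(x)\chi_j(y)$$

shows that $\theta(x,y)+\theta(y,x)=1$ for $x,y\notin F$. For such points, (2.3) and (1.6) yield

$$M(x,y)-\omega(G(x),G(y))=\theta(x,y)\big(M(x,y)+M(y,x)\big)\le0.$$

If $x$ or $y$ lies in $F$, then (1.7) follows from the second part of (1.6). By Lemma 1.6, there is a product $Q''$ of $n+1$ projections onto sets containing $F$ such that

$$\big\|Q''\big(x,0,\sqrt\eta\,G(x)\big)-Tx\big\|\le5/n.\tag{2.4}$$

Next, we show that Lemma 1.7 can produce $G_0,\dots,G_{J-1}$. Fix $j<J$ and $x,y\in X$, and write $t=t_j(x)$ and $s=t_j(y)$. Note that $|t-s|\le\|\Delta w_j\|$.

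Since $t_{j+1}=\min\{1,2t_j\}$, both $\mu_j$ and $\nu_j$ are $2$-Lipschitz functions of $t_j$ that vanish at $0$. Hence

$$\|\Delta(\mu_jw_j)\|\le3\|\Delta w_j\|,\qquad\|\mu_j(x)w_j(x)\|\le t,\qquad\nu_j(x)\le2t.$$

Using $\|a\|\le1$ and $\|\Delta a\|\le\|\Delta x\|$ in (2.2), we get

$$\begin{aligned}
\|\Delta\xi_j\|&\le\sqrt{\rho_j}\,\big(2\sqrt2\,\|\Delta w_j\|+2t\|\Delta x\|\big),\\
\|\Delta\zeta_j\|&\le\sqrt{\rho_j}\,\big(3\sqrt2\,\|\Delta w_j\|+t\|\Delta x\|\big).
\end{aligned}$$

Adding these and applying the Cauchy–Schwarz inequality gives

$$\|\Delta G_j\|^2\le100\rho_j\big(\|\Delta w_j\|^2+\tfrac14t^2\|\Delta x\|^2\big).\tag{2.5}$$

Define $h_j(x)=3w_j(x)+\rho_jt_j(x)^2x$. Then $\|h_j\|\le4$ and $h_j=0$ on $F$. Lemma 1.5 gives $\langle\Delta w_j,\Delta x\rangle\ge\rho_j\|\Delta w_j\|^2$. Also,

$$\begin{aligned}
\langle s^2y-t^2x,\Delta x\rangle
&=\frac{s^2+t^2}{2}\|\Delta x\|^2+(s^2-t^2)\Big\langle\frac{x+y}{2},\Delta x\Big\rangle\\
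&\ge\frac{s^2+t^2}{2}\|\Delta x\|^2-\frac{(s+t)^2}{8}\|\Delta x\|^2-2(s-t)^2\\
&\ge\tfrac14t^2\|\Delta x\|^2-2\|\Delta w_j\|^2.
\end{aligned}$$

Together with (2.5), this proves

$$\|\Delta G_j\|^2\le100\langle\Delta h_j,\Delta x\rangle.$$

Consequently the mappings

$$\Gamma=\sqrt\eta\,(G_0,\dots,G_{J-1},0),\qquad h=50\eta\sum_{j<J}h_j$$

satisfy (1.9) with $Y=W^2$ and $\ell=200\eta J$. Let $Q'$ be the product given by Lemma 1.7.

We place the spaces of $Q'$ and $Q''$ in one Hilbert space $\mathcal H$, identifying their common summand $H\oplus W^2$. The omitted component of $\sqrt\eta\,G$ has norm at most $2\sqrt{\eta\rho_J}$. Thus Lemma 1.7, (2.4) and the nonexpansiveness of $Q''$ give

$$\|Q''Q'x-Tx\|\le\ell+\sqrt{3\eta\ell}+\frac{10}{n}+2\sqrt{\eta\rho_J}.\tag{2.6}$$

The first three terms are $O(J/\sqrt n)$. In case (i), $\rho_J\le1/n$, so (2.1) follows with $2n+2\le N-2$ sets.

In case (ii), $\|b\|\ge\rho_J$ off $F$. Hence $\mu_J=0$ and $\zeta_J=0$. We may then replace $G_J$ by $0$ without changing (2.3), and the last term of (2.6) disappears.

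Finally, for (iii), take a unit vector $e\in\mathcal H$ orthogonal to $H$, and put

$$D=\{x+re:x\in H,\ r\ge\operatorname{dist}(x,F)/N\}.$$

This set is closed and convex, $D\cap C=F$, and $\|P_DTx-Tx\|\le1/N$ on $C$. Therefore passing to $P_CP_DQ''Q'$ increases the error by at most $1/N$. Lemma 1.1, applied to the corresponding reflections, identifies the fixed point set. □

For $0<L<2$, call $S=I-\nabla\varphi$ an *$L$-gradient step* if $\varphi$ is convex and $\nabla\varphi$ is $L$-Lipschitz. Such steps are nonexpansive by Lemma 1.3(i), and every proximal mapping is a $1$-gradient step. The next theorem therefore covers all $K$-mappings generated by proximal mappings. It also covers those generated by their reflections, when the parameters are bounded away from $1$ as in [3].

**Theorem 2.2.** *There is a nonexpansive self-mapping $T$ of the closed ball of radius $\sqrt3$ about $0$ in $\mathbb R^3$, and a set $Z$ of nine points of this ball, with the following property. Let $\mathcal H\supset\mathbb R^3$ be any Hilbert space, and let $Q=S_N\cdots S_1$ be a product of $N\ge1$ $L$-gradient steps on $\mathcal H$, where $0<L<2$. Suppose that $0\le\delta\le\varepsilon$ and*

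$$\|Qw-Tw\|\le\varepsilon\quad(w\in Z),\qquad\|Qp-p\|\le\delta\quad(p\in Z\cap F(T)).$$

*Then $N(\varepsilon^2+\delta)\ge c_L$, where $c_L>0$ depends only on $L$.*

*Proof.* Let $T$ fix $p_0=0$ and $p_i=-e_i$ for $i=1,2,3$, where $e_1,e_2,e_3$ is the standard basis. The other five points of $Z$ are as follows.

| $w$ | $Tw$ | $a(w)$ | $b(w)$ |
|---|---|---|---|
| $y_1=e_3-e_1$ | $-e_3-e_1$ | $-e_1$ | $e_3$ |
| $y_2=e_3-e_2$ | $-e_3-e_2$ | $-e_2$ | $e_3$ |
| $z_1=e_1$ | $-e_1$ | $0$ | $e_1$ |
| $z_2=e_2$ | $-e_2$ | $0$ | $e_2$ |
| $z_3=e_1+e_2+e_3$ | $-e_1-e_2+e_3$ | $e_3$ | $e_1+e_2$ |

On $Z$ we have $\langle a,b\rangle=0$, that is, $\|Tw\|=\|w\|$. Nonexpansiveness is therefore equivalent to

$$\langle a(w),b(w')\rangle+\langle a(w'),b(w)\rangle\le0,\qquad w,w'\in Z.$$

All the vectors $b(w)$ have nonnegative coordinates, and all the $a(w)$ except $a(z_3)$ have nonpositive coordinates. For $w=z_3$, the first term vanishes unless $w'$ is $y_1$ or $y_2$, and then the sum is $1-1=0$. So $T$ is nonexpansive on $Z$. Extend it by Lemma 1.2 and compose with the projection onto the ball.

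We may assume that $\varepsilon\le1$. Constants in $O(\cdot)$ will depend only on $L$.

First, we normalize the factors. Let $v_0=0$ and $v_k=S_kv_{k-1}$, and replace $S_k$ by $x\mapsto S_k(x+v_{k-1})-v_k$. These are $L$-gradient steps with product $Q-Q0$, so both errors at most double. We may thus write $S_k=I-\nabla\varphi_k$ with $\varphi_k\ge0=\varphi_k(0)$.

For $w\in Z$, put $w^0=w$ and

$$w^k=S_kw^{k-1},\qquad g_k(w)=w^{k-1}-w^k,\qquad d_k(w)=\langle g_k(w),w^{k-1}\rangle.$$

Convexity and Lemma 1.3(i) give $\varphi_k(w^{k-1})\le d_k(w)$ and $\|g_k(w)\|^2\le Ld_k(w)$. Hence

$$\|w^{k-1}\|^2-\|w^k\|^2\ge(2-L)d_k(w)\ge0.$$

Since $\|Tw\|=\|w\|$, summation gives

$$\sum_kd_k(w)=O(\varepsilon),\qquad\sum_k\|g_k(w)\|^2=O(\varepsilon),\qquad\sum_k\|g_k(w)\|=O(\sqrt{N\varepsilon}).\tag{2.7}$$

For $w=p_i$, the same estimates hold with $\delta$ in place of $\varepsilon$.

Next, define

$$\Phi(w,v)=\sum_{k=1}^N\langle g_k(w),v^{k-1}\rangle,\qquad w,v\in Z.$$

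By convexity, $\langle g_k(w),v^{k-1}-w^{k-1}\rangle\le\varphi_k(v^{k-1})\le d_k(v)$. Therefore

$$\Phi(w,v)\le\sum_k\big(d_k(w)+d_k(v)\big)=O(\varepsilon).\tag{2.8}$$

Summation by parts and (2.7) give

$$\begin{aligned}
\Phi(w,v)+\Phi(v,w)&=\langle w,v\rangle-\langle w^N,v^N\rangle+\sum_k\langle g_k(w),g_k(v)\rangle\\
&=\langle w,v\rangle-\langle Tw,Tv\rangle+O(\varepsilon).
\end{aligned}\tag{2.9}$$

Write $\approx$ for equality up to $O(\varepsilon\sqrt N+\sqrt{N\delta})$. Since $\|w^k\|\le\sqrt3$, we have $\Phi(p_i,w)=O(\sqrt{N\delta})$. So (2.9) yields

$$\Phi(w,p_i)\approx\langle w-Tw,p_i\rangle.\tag{2.10}$$

The set $Z$ contains the two parallelograms

$$z_3+p_3=z_1+z_2,\qquad y_2+p_1=y_1+p_2,$$

and $T$ preserves the lengths of their diagonals. Write either of them as $w_1+w_3=w_2+w_4$. For each $k$, the quantity $\|w_1^k+w_3^k-w_2^k-w_4^k\|^2$ equals the sum of the four squared sides minus the sum of the two squared diagonals. It vanishes for $k=0$.

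The sides do not increase with $k$. Each diagonal is at least as long as at time $N$, so it loses at most $4\varepsilon$. The quantity is therefore $O(\varepsilon)$, uniformly in $k$. By (2.7),

$$\Phi(w,w_1)+\Phi(w,w_3)\approx\Phi(w,w_2)+\Phi(w,w_4),\qquad w\in Z.\tag{2.11}$$

Finally, (2.10) and (2.11) give

$$\Phi(y_1,z_3)\approx\Phi(y_1,z_1)+\Phi(y_1,z_2)+2,\qquad\Phi(z_1,y_2)\approx\Phi(z_1,y_1)+2.$$

By (2.9),

$$\Phi(y_1,z_1)+\Phi(z_1,y_1)\approx-2,\qquad\Phi(y_1,z_2)+\Phi(z_2,y_1)\approx0.$$

It follows that

$$\Phi(y_1,z_3)+\Phi(z_1,y_2)+\Phi(z_2,y_1)\approx2.$$

By (2.8), the left side is at most $O(\varepsilon)$. Hence $\varepsilon\sqrt N+\sqrt{N\delta}$ is bounded below by a positive constant depending only on $L$. □

The square root in Theorem 2.2 depends on both the gradient structure and the preservation of fixed points. If either is given up, the formulas of Lemma 1.6 yield the rate $1/n$ directly.

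**Proposition 2.3.** *Let $X,T,F,d$ be as in Theorem 2.1, and let $n\ge3$.*

(i) *Some product of $n$ firmly nonexpansive mappings of $H\oplus H$, each fixing $F$, is within $5d/n$ of $T$ on $X$.*

(ii) *Some product of $2n+3$ metric projections in a larger Hilbert space, not required to fix $F$, is within $11d/n$ of $T$ on $X$.*

*Proof.* Assume again that $0\in F$ and $d=1$.

(i) Put $u_k=(a+c_kb,s_kb)$, where $a=(I+T)/2$ and $b=(I-T)/2$. By (1.8),

$$\langle\Delta u_{k-1}-\Delta u_k,\Delta u_k\rangle=\tau_k\langle\Delta b,\Delta a\rangle\ge0.$$

Thus $u_{k-1}(x)\mapsto2u_k(x)-u_{k-1}(x)$ is well defined and nonexpansive. Let $R_k$ be a nonexpansive extension. The mappings $(I+R_k)/2$ fix $F$, and their product equals $T+(1-\kappa_n)b$ on $X$.

(ii) Put $S=(1-1/n)T$ and $s(x)=(4n+\|x\|^2-\|Sx\|^2)^{1/2}$. Then $|\Delta s|\le\|\Delta x\|/\sqrt n$. In $H\oplus H\oplus\mathbb R$, let $u(x)=(x,0,0)$ and $v(x)=(0,Sx,s(x))$. Their ranges are orthogonal, $\|v\|^2-\|u\|^2$ is constant, and $\|\Delta v\|\le\|\Delta u\|$. For $a=(u+v)/2$ and $b=(u-v)/2$, this gives

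$$8M(x,y)=\|\Delta v\|^2-\|\Delta u\|^2\le0.$$

Apply Lemma 1.6 with $G=0$ and then project onto $H\oplus H$. The image of $x$ is within $5/n$ of $(0,Sx)$.

Now apply Lemma 1.6 with $a(z)=(z,z)/2$, $b(z)=(-z,z)/2$ and $G=0$, for $z\in H$. Here $M=0$, and $(0,Sx)$ is sent to within $5/n$ of $(Sx,0)$. It remains to note that $\|Sx-Tx\|\le1/n$. □

**Corollary 2.4.** *The bounds (1.4) hold. In particular, $N(\varepsilon,0)=\varepsilon^{-2+o(1)}$ as $\varepsilon\to0$, and $N(\varepsilon,\delta)$ has exact order $1/\delta$ for $\varepsilon^2\le\delta\le\varepsilon$.*

*Proof.* The lower bound is Theorem 2.2 with $L=1$, after scaling the ball to diameter one. Theorem 2.1 gives $N(\varepsilon,\delta)=O(\varepsilon^{-2}\log^2(1/\varepsilon))$. For $\delta>0$, Proposition 2.3(ii) gives $N(\varepsilon,\delta)=O(1/\delta)$. Take the smaller of the two bounds. □

Because the fixed point set is kept, the approximation carries over to the whole trajectory of (1.2).

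**Corollary 2.5.** *Let $C$ be bounded, let $K$ be a $K$-mapping as in Lemma 1.1, and put $F=\bigcap_iF(T_i)$. Let $Q_N$ be the product of $N$ projections that Theorem 2.1(iii) associates with $K$. Let $f,A,\gamma$ be as in (1.2), and suppose that $\alpha_n,\beta_n\in(0,1)$ satisfy*

(C1) $\alpha_n\to0$;

(C2) $\sum_n\alpha_n=\infty$;

(C3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

*Let $\{x_n\}$ and $\{x_n^{(N)}\}$ be generated by (1.2) from the same $x_0\in C$, with $K_n$ replaced by $K$ and by $Q_N$, respectively. Then all these sequences converge strongly to the solution $q$ of (1.3), and*

$$\lim_{N\to\infty}\ \sup_{n\ge0}\|x_n^{(N)}-x_n\|=0.$$

*Proof.* Put $V=\gamma f-A$ and $\mu=\bar\gamma-\gamma\alpha>0$. The operator $-V$ is Lipschitz and $\mu$-strongly monotone, so (1.3) has a unique solution $q\in F$. Fix $\theta>0$. There is $\Lambda>0$ such that

$$\langle Vq,x-q\rangle\le\theta+\Lambda\|x-Kx\|,\qquad x\in C.\tag{2.12}$$

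Otherwise, points violating (2.12) for $\Lambda=1,2,\dots$ would have a weak cluster point in $F$ by Lemma 1.3(iv), contrary to (1.3).

Let $S:C\to C$ be any nonexpansive mapping that fixes $F$ and is uniformly within $\theta/\Lambda$ of $K$. Let $\{u_n\}$ be its sequence (1.2), and put $r_n=\|u_n-Su_n\|$. Since $C$ is bounded, there is $M_1$, independent of $S$ and $n$, such that

$$\|u_{n+1}-q\|^2\le\|u_n-q\|^2-\beta_n(1-\beta_n)r_n^2+2\alpha_n\langle Vu_n,u_n-q\rangle+M_1\alpha_n(r_n+\alpha_n).$$

By strong monotonicity and (2.12),

$$\langle Vu_n,u_n-q\rangle\le-\mu\|u_n-q\|^2+2\theta+\Lambda r_n.$$

Using (C3) and completing the square in $r_n$, we obtain

$$\|u_{n+1}-q\|^2\le(1-2\mu\alpha_n)\|u_n-q\|^2+4\theta\alpha_n+M_2\alpha_n^2,$$

with $M_2$ independent of $S$ and $n$. By (C1) and (C2), there is $n_0$, independent of $S$, such that $\|u_n-q\|^2\le3\theta/\mu$ for $n\ge n_0$.

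Taking $S=K$ and letting $\theta\to0$ proves $x_n\to q$. The same argument with $Q_N$ in the role of $K$ proves $x_n^{(N)}\to q$, since $F(Q_N)=F$.

For large $N$, both $K$ and $Q_N$ are admissible choices of $S$. Their sequences then differ by at most $2\sqrt{3\theta/\mu}$ for $n\ge n_0$. For the finitely many $n<n_0$, the difference tends to zero as $N\to\infty$, by (2.1) and induction on $n$. Since $\theta$ is arbitrary, the proof is complete. □

*Remark 2.6.* For the restriction of $T$ to $Z$ in Theorem 2.2, the best error with the fixed points preserved has exact order $N^{-1/2}$, by Theorem 2.1(ii). For general mappings we have determined the exponent, but we do not know whether the factor $\log N$ in (2.1) can be removed.
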